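# The Minimax Size of Conformal Regions in High-Dimensional Heteroscedastic Index Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds how small a valid prediction set can be in heteroscedastic regression when the number of covariates, $d$, is proportional to the sample size, $n$. The covariates are centered Gaussian with an unknown, unrestricted covariance, the location and scale depend on a fixed number of unknown linear indices, and $d/n\to\kappa\in(0,1)$. The error density may have any number of modes, and only mild integrability is required of it and of the link functions. For all but countably many $\kappa$, the minimax expected length under marginal coverage converges to an explicit constant. It is the length of the highest density set when the indices are observed in Gaussian noise, whose precision solves a finite-dimensional variational problem. A single conformal method attains this constant without knowing the error density, the links or the number of indices, and it has finite-sample coverage for all exchangeable data. We do not claim that it is computationally efficient. In linear examples, the optimal length is continuous in $\kappa$ for log-concave errors. For well-separated bimodal errors and a strong signal it jumps, and sets built from least squares residuals are too long by an unbounded factor.

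## 1 Introduction

Given i.i.d. pairs $(Y_i,X_i)\in\mathbb R\times\mathbb R^d$, $i\le n$, we seek a set $C(X_{n+1})$ of least expected Lebesgue measure, or length, subject to
$$\mathbb P(Y_{n+1}\in C(X_{n+1}))\ge 1-\alpha. \tag{1}$$
Sampson and Chan (2024) study this problem for heteroscedastic regression with a possibly multimodal error. Their method, KDE-HPD, fits a location and a scale, estimates the density of the standardized residuals, and transfers its highest density set to the test point. They prove convergence to the oracle set when both fits are uniformly consistent.

With $d$ proportional to $n$ and no sparsity, that condition fails. Estimation error then blurs the modes, and the oracle set is no longer the right benchmark. We identify the right one for the model
$$Y=g(Z)+\sigma(Z)\,\epsilon,\qquad Z=B^\top X\in\mathbb R^k,\qquad X\sim N(0,\Sigma). \tag{2}$$
Here $\epsilon$ has density $f$ and is independent of $X$, the number $k$ is fixed, and $B^\top\Sigma B=I$. For instance, a linear mean together with a log-linear scale has $k\le2$. None of $k,g,\sigma,f,B,\Sigma$ is known.

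### 1.1 Motivation and Preview for INV-HPD

Imagine seeing the test point only through
$$S_t=t^{1/2}Z+G,$$
where $t\succeq0$ is a $k\times k$ matrix and $G\sim N(0,I)$ is independent noise. Let $p_t(y\mid s)$ be the density of $Y$ given $S_t=s$. The least expected length in this low-dimensional problem is
$$V_\alpha(t)=\min\{\mathbb E|C(S_t)|:\ \mathbb P(Y\in C(S_t))\ge1-\alpha\},$$
and a highest density set of $p_t$ attains it. With $\mathcal I$ denoting mutual information, define
$$\Phi_\kappa(t)=\mathcal I(Y;S_t)-\frac12\log\det(I+t)+\frac{1-\kappa}{2}\log\det\Big(I+\frac{t}{1-\kappa}\Big). \tag{3}$$

Our main result is that, under mild integrability and for all but countably many $\kappa\in(0,1)$, the function $\Phi_\kappa$ has a unique maximizer $t_\kappa$, and the minimax length over $(\Sigma,B)$ converges to $V_\alpha(t_\kappa)$. The lower bound allows a method to know $k,g,\sigma,f$. The upper bound is attained by an invariant highest predictive density method, INV-HPD, which knows none of them.

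INV-HPD uses the covariates only through the column space of the design matrix. The proof computes how much information this subspace carries about the responses, and deduces the limit of the predictive density. It then builds a prior on $(\Sigma,B)$ under which the rest of the design is asymptotically useless.

Section 2 describes the method, Section 3 states the results, and Section 4 compares unimodal and bimodal errors. Proofs are in the Appendix.

### 1.2 Related Work

In fixed dimension, Lei and Wasserman (2014) and Ohn (2026) give minimax rates at which conformal highest density sets approach the oracle. Le Bars and Humbert (2025) bound the excess length of intervals by a complexity term, which does not vanish when $d$ is proportional to $n$.

In the proportional regime, Steinberger and Leeb (2023) and Clarté and Zdeborová (2024) study intervals around given estimators. Bean et al. (2013) find the best M-estimator in a linear model with a known log-concave error. These results do not bound the length of all valid sets.

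The closest information-theoretic results are those of Barbier et al. (2019) for one index and Aubin et al. (2018) for several, the latter stated under a technical hypothesis. They concern Bayes risks with a known link and known identity covariance. An unknown covariance leads to a different variational problem, related to the nonrigorous replica calculations of Kabashima (2008) for single-index models with orthogonally invariant designs. It also creates a difficulty for the lower bound. The general linear group is not amenable, and its best invariant rules need not be minimax (James and Stein, 1961; Bondar and Milnes, 1981).

We borrow several ideas. Posterior predictive densities were used as conformal scores by Hoff (2023), and selection by length was studied by Yang and Kuchibhotla (2025). The analysis of our mixture follows Barron (1987). The link between planted subspaces and negatively spiked Gaussian samples appears in Bandeira et al. (2020). We analyze the latter by the Hamilton–Jacobi approach of Mourrat (2021); see also Chen and Xia (2021).

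## 2 The Proposed Algorithm

Let $\mathcal E_N\subseteq\mathbb R^N$ be the column space of the matrix with rows $X_1,\dots,X_N$, and let $\mathbf Z$ have rows $Z_1,\dots,Z_N$. Under (2), $\mathcal E_N$ is spanned by the columns of $\mathbf Z$ and by $d-k$ independent standard Gaussian vectors. Hence the joint law of $\mathcal E_N$, $\mathbf Z$ and the responses does not depend on $(\Sigma,B)$.

Given $\mathcal E_N=\mathcal E$, the matrix $\mathbf Z$ is distributed as $UW^{1/2}$. Here $U$ is a uniform orthonormal $k$-frame in $\mathcal E$, and $W$ is an independent $k\times k$ standard Wishart matrix with $N$ degrees of freedom. Call this law $\nu_{\mathcal E,k}$.

We average over a fixed countable list of models. Let $c$ be the standard Cauchy density. For every $k\ge0$, consider the conditional densities $p(y\mid z)\propto c(y)h(z,y)$, where $h$ takes positive rational values and is constant on the cells of a finite partition of $\mathbb R^k\times\mathbb R$ into boxes with rational or infinite endpoints. Enumerate them as $p^{(1)},p^{(2)},\dots$, with dimensions $k_1,k_2,\dots$.

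For a point $x$, let $\mathcal E$ be the column space of the matrix with rows $X_1,\dots,X_m,x$. Define a density in $y$ by
$$\hat p_m(y\mid x)\ \propto\sum_{j:\,k_j\le\dim\mathcal E}2^{-j}\int p^{(j)}(y\mid z_{m+1})\prod_{i\le m}p^{(j)}(Y_i\mid z_i)\ \nu_{\mathcal E,k_j}(dz). \tag{4}$$

**Algorithm 1 (INV-HPD).**

**Input:** level $\alpha$, $n\ge2$ observations, test point $x$. Put $n_0=\lfloor\sqrt n\rfloor$ and $L=\lceil\log n\rceil$.

1. Use the first $n-2n_0$ observations for training, the next $n_0$ for selection, and the last $n_0$ for calibration.
2. Form the scores $s_{m,l}(x,y)=\hat p_m(y\mid x)+c(y)/l$ for $0\le m\le n-2n_0$ and $1\le l\le L$.
3. Among the candidate sets $\{s_{m,l}\ge\lambda\}$, $\lambda\in\{1/L,2/L,\dots,L\}$, keep those covering at least a fraction $1-\alpha+2/L$ of the selection fold. Let $\hat s$ be the score of the one with least average length on that fold. Break ties in a fixed order, and take $\hat s=s_{0,1}$ if none is kept.
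4. Let $\hat\lambda$ be the $\lceil(1-\alpha)(n_0+1)\rceil$th largest calibration score, or $0$ if this rank exceeds $n_0$.

**Output:** $\hat C(x)=\{y:\hat s(x,y)\ge\hat\lambda\}$.

### 2.1 Computational Discussion

The integrals in (4) are high-dimensional, and we give no efficient way to evaluate them. The algorithm establishes what is statistically attainable, and so provides a benchmark for faster methods.

## 3 Theoretical Guarantees

**Theorem 1.** *If the $n+1$ observations are exchangeable, then $\hat C$ satisfies (1).*

The score $\hat s$ is chosen without the calibration fold, so this is the usual split conformal guarantee (Vovk et al., 2005). The results on length need three assumptions.

**Assumption 1.** The data are i.i.d. from (2), with $\Sigma\succ0$ and $B^\top\Sigma B=I$. The integer $k$, the measurable functions $g$ and $\sigma>0$, and the density $f$ are fixed, while $d/n\to\kappa\in(0,1)$.

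**Assumption 2.** $\mathbb E|\log f(\epsilon)|+\mathbb E|\log\sigma(Z)|<\infty$, and $\mathbb E|Y|^a<\infty$ for some $a>0$.

**Assumption 3.** $\Phi_\kappa$ has a unique maximizer $t_\kappa$ on $\{t\succeq0\}$.

**Remark.** No smoothness is required, and $Y$ need not have a mean. If $p(y\mid z)$ denotes the true conditional density, Assumption 2 gives
$$\mathcal I(Z;Y)\le\mathbb E\log\{p(Y\mid Z)/c(Y)\}<\infty. \tag{5}$$
Thus $\Phi_\kappa(t)\to-\infty$ as $t$ grows, and a maximizer exists. Uniqueness is generic.

**Proposition 1.** *If $\mathcal I(Z;Y)<\infty$, Assumption 3 holds for all but countably many $\kappa\in(0,1)$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix $\alpha\in(0,1)$.*

*(a) The expected length of $\hat C(X_{n+1})$ is the same for all $(\Sigma,B)$, and it converges to $V_\alpha(t_\kappa)$.*

*(b) Let $C_n$ be any prediction sets, possibly randomized and possibly depending on $k,g,\sigma,f$. If $\inf_{\Sigma,B}\mathbb P(Y_{n+1}\in C_n(X_{n+1}))\ge1-\alpha-o(1)$, then*
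$$\liminf_{n\to\infty}\ \sup_{\Sigma,B}\ \mathbb E|C_n(X_{n+1})|\ \ge\ V_\alpha(t_\kappa).$$

**Remark.** To first order, neither distribution-free coverage nor ignorance of $k,g,\sigma,f$ costs any length. For methods invariant under invertible linear changes of the covariates, the lower bound holds at each $(\Sigma,B)$. For other methods it is a worst-case statement, and its proof uses badly conditioned $\Sigma$. Knowledge of $\Sigma$, or sparsity of $B$, may allow shorter sets.

Theorem 2 rests on the following formula. Write $\mathbf Y=(Y_1,\dots,Y_N)$. Let $\imath(\cdot\,;\cdot)$ be the information density, that is, the log-likelihood ratio of a joint law to the product of its marginals. Its mean is $\mathcal I(\cdot\,;\cdot)$.

**Theorem 3.** *Let $X$ and $Z$ be as in (2), with $k$ fixed. Let $Y$ be drawn from any fixed conditional law given $Z$, on a standard Borel space, with $\mathcal I(Z;Y)<\infty$. For $N$ i.i.d. observations with $d/N\to\kappa\in(0,1)$,*
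$$N^{-1}\,\imath(\mathcal E_N;\mathbf Y)\ \longrightarrow\ \max_{t\succeq0}\Phi_\kappa(t)\qquad\text{in }L^1.$$

## 4 Unimodal and Bimodal Errors

Take $k=1$ and $Y=bZ+\epsilon$ with $b>0$. Given $S_t$, the response is a translate of $\epsilon+\sqrt vG$, where $v=b^2/(1+t)$. Let $H(v)$ be the entropy of this variable, and let $\mathcal L(v)$ be the length of its $1-\alpha$ highest density set. By (3), the optimal length is $\mathcal L(v_\kappa)$, where $v_\kappa$ minimizes
$$H(v)-\frac\kappa2\log v-\frac{1-\kappa}2\log\Big(1-\frac{\kappa v}{b^2}\Big),\qquad 0<v\le b^2. \tag{6}$$

**Corollary 1.** *(a) If $f$ is log-concave, Assumption 3 holds for every $\kappa$, and the optimal length is continuous in $\kappa$.*

*Now let $\epsilon\sim\frac12N(-D,1)+\frac12N(D,1)$ and $b=D^2$.*

*(b) For every large $D$, the optimal length has a jump at some $\kappa_0\in(0,1)$.*

*(c) Fix $\kappa$. Assumption 3 holds for all large $D$. As $D\to\infty$, the optimal length tends to $4z_{\alpha/2}/\sqrt{1-\kappa}$, where $z_{\alpha/2}$ is the upper normal quantile. In contrast, let $\hat\beta$ be the least squares fit on a fixed fraction of the data exceeding $\kappa$. Any valid set $x^\top\hat\beta+C$, with $C$ depending on the data but not on $x$, has*
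$$\liminf_n\mathbb E|C|\ge(1-\alpha)D\sqrt{2\pi\kappa/(1-\kappa)}.$$

The bimodal simulation of Sampson and Chan (2024) uses this error law with $D=6$, and sets of the form in (c). In high dimension, the length of such sets grows with the distance between the modes. The optimal length stays bounded, and in the limit it exceeds the oracle length $4z_{\alpha/2}$ only by the factor $(1-\kappa)^{-1/2}$.

## 5 Conclusion

For heteroscedastic index models with Gaussian covariates of unknown covariance, we determined the limiting minimax length of marginally valid prediction sets at all but countably many ratios $\kappa\in(0,1)$. One conformal method attains it. Non-Gaussian designs, conditional coverage, and the best length attainable in polynomial time are not addressed here.

## References

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., & Zdeborová, L. (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. arXiv:1806.05451.

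Bakry, D., Gentil, I., & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bandeira, A. S., Kunisky, D., & Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Bean, D., Bickel, P. J., El Karoui, N., & Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *PNAS*, 110.

Bondar, J. V., & Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 57.

Chen, H.-B., & Xia, J. (2021). Free energy of multi-layer generalized linear models. arXiv:2108.12615.

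Clarté, L., & Zdeborová, L. (2024). Building conformal prediction intervals with approximate message passing. Preprint.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29.

James, W., & Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, 1.

Kabashima, Y. (2008). Inference from correlated patterns: A unified theory for perceptron learning and linear vector channels. *J. Phys. Conf. Ser.*, 95.

Le Bars, B., & Humbert, P. (2025). On volume minimization in conformal regression. arXiv:2502.09985.

Lei, J., & Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*, 76.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. Henri Lebesgue*, 4.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.

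Reeves, G., Pfister, H. D., & Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE ISIT*.

Sampson, M., & Chan, K.-S. (2024). Highest probability density conformal regions. arXiv:2406.08366.

Steinberger, L., & Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.*, 51.

Vovk, V., Gammerman, A., & Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Yang, Y., & Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *JASA*, 120.

---

# Appendix

## A Preliminaries

For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. The standard Gaussian law in any dimension is $\gamma$. Put $\rho=1-\kappa$ and
$$\psi(t)=\tfrac12\{\operatorname{tr}t-\log\det(I+t)\},\qquad R(Q)=-\tfrac12\{\operatorname{tr}Q+\log\det(I-Q)\},$$
$$\varphi(t)=\psi(t)+\mathcal I(Y;S_t)=\tfrac12\operatorname{tr}t-\mathcal I(Z;S_t\mid Y).$$
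Then $\Phi_\kappa(t)=\varphi(t)-\rho\psi(t/\rho)$. On $0\preceq Q\prec I$, the function $R$ is strictly increasing in the order $\preceq$, and
$$R(Q)=\max_{u\succeq0}\{\tfrac12\operatorname{tr}(uQ)-\psi(u)\}, \tag{7}$$
with the maximum attained when $Q=2\nabla\psi(u)=u(I+u)^{-1}$. We use three standard facts.

**(F1)** Let $\xi$ have finite fourth moments, and let $G\sim\gamma$ be independent of $(\xi,\mathcal D)$. On $T\succeq0$, the map $T\mapsto\mathcal I(\xi;T^{1/2}\xi+G\mid\mathcal D)$ is concave, with continuous gradient $\frac12\mathbb E\operatorname{Cov}(\xi\mid\mathcal D,T^{1/2}\xi+G)$. Independent observations at $T_1$ and $T_2$ are equivalent to one at $T_1+T_2$ (Reeves et al., 2018). In particular, $\varphi$ is convex, $\varphi(0)=0$, and $0\preceq2\nabla\varphi\preceq I$.

**(F2)** Let $\xi$ have Fisher information $\mathcal J$ relative to $\gamma$. For $\theta\in[0,1]$, passing from $\xi$ to $\sqrt\theta\,\xi+\sqrt{1-\theta}\,G$ lowers the relative entropy to $\gamma$ by at most $(1-\theta)\mathcal J/2$ (Bakry et al., 2014, Chapter 5).

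**(F3)** If $\mathbb Ee^{-\Delta}\le1$, then $\mathbb E|\Delta|\le\mathbb E\Delta+2$, because $\Delta_-\le e^{-\Delta}$. This applies to the decrease in a log-likelihood ratio caused by processing the data.

Call a response *smooth* if it takes finitely many values, and its conditional probabilities given $z$ are bounded away from zero and have bounded continuous gradients.

**Lemma 1.** *Suppose $\mathcal I(Z;Y)<\infty$, and let $\eta>0$. There is a smooth response $Y^\circ$, coupled to $(Z,Y)$, with the following property. For every $N$, and every $\mathcal D$ conditionally independent of $(\mathbf Y,\mathbf Y^\circ)$ given $\mathbf Z$,*
$$|\mathcal I(\mathcal D;\mathbf Y)-\mathcal I(\mathcal D;\mathbf Y^\circ)|\le\eta N,\qquad \mathbb E|\imath(\mathcal D;\mathbf Y)-\imath(\mathcal D;\mathbf Y^\circ)|\le\eta N+6.$$

*Proof.* Choose a finite-valued function $\tilde Y$ of $Y$ with $\mathcal I(Z;Y\mid\tilde Y)\le\eta/3$. Then $\mathcal I(\mathcal D;\mathbf Y\mid\tilde{\mathbf Y})\le\eta N/3$.

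Convolve the conditional probabilities of $\tilde Y$ with a narrow Gaussian, and mix in a little of the uniform law. This gives a smooth $Y^\circ$ that can be coupled to make $\mathbb P(Y^\circ\ne\tilde Y)$ arbitrarily small. By Fano's inequality, each of $\tilde Y,Y^\circ$ then has entropy at most $\eta/3$ given the other.

Pass from $Y$ to $\tilde Y$, then to $(\tilde Y,Y^\circ)$, then to $Y^\circ$. Each step changes the information by at most $\eta N/3$, and (F3) applies to each. ∎

## B Proof of Theorem 3

Apply Lemma 1 with $\mathcal D=\mathcal E_N$, and with $N=1$ and $\mathcal D=S_t$. It shows that we may assume $Y$ is smooth. Write $M=\max\Phi_\kappa$.

Let $U(z)=z(z^\top z)^{-1/2}$ and $P=U(\mathbf Z)U(\mathbf Z)^\top$. Given $\mathbf Z$, the space $\mathcal E_N^\perp$ is distributed as the span of $N-d$ independent $N(0,I-P)$ vectors. We first study a noisy version of these vectors.

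Fix $\theta\in(0,1)$. With independent standard Gaussian matrices $G$ and $G'$ of sizes $N\times k$ and $N\times r$, put
$$\mathbf S=\mathbf Zt^{1/2}+G,\qquad A=\{I-(1-\sqrt{1-\theta})P\}G'.$$
Given $\mathbf Z$, the columns $a_j$ of $A$ are $N(0,I-\theta P)$. Their density relative to $\gamma$ is $\ell(U(\mathbf Z)^\top a_j)$, where
$$\ell(w)=(1-\theta)^{-k/2}\exp\{-\theta|w|^2/(2(1-\theta))\}.$$
The log-likelihood ratio of the data $(\mathbf Y,\mathbf S,A)$ against $\mathbb P_{\mathbf Y}\otimes\gamma\otimes\gamma$ is
$$\Lambda(r,t)=\log\int\prod_{i\le N}\frac{p(Y_i\mid z_i)}{p(Y_i)}\ \prod_{j\le r}\ell(U(z)^\top a_j)\ e^{\operatorname{tr}(\mathbf S^\top zt^{1/2})-|zt^{1/2}|^2/2}\ \gamma(dz).$$
Let $\langle\cdot\rangle$ be the posterior average, and set $\hat Z=\langle z\rangle$, $\hat Q=\hat Z^\top\hat Z/N$ and $F_N=\mathbb E\Lambda/N$.

We have $F_N(0,t)=\varphi(t)$. By (F1), $F_N$ is convex in $t$, with gradient $\frac12\mathbb E\hat Q$ between $0$ and $I/2$. The increment $J_r=\mathbb E\Lambda(r+1,t)-\mathbb E\Lambda(r,t)$ is the expected relative entropy of the predictive law of $a_{r+1}$ to $\gamma$. By convexity of relative entropy, $0\le J_r\le R(\theta I)$.

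Hence every subsequence has a further subsequence along which $F_N(r,t)\to F(x,t)$ whenever $r/N\to x$. The limit $F$ is Lipschitz, and convex in $t$. Steps 2 and 3 work along such a subsequence.

### Step 1: Concentration

We show that $\mathbb E|\Lambda-\mathbb E\Lambda|=o(N)$ for fixed $t$ and $r=O(N)$.

The gradients of $\Lambda$ in $G$ and $G'$ have norms at most $C|\hat Z|$ and $C\|G'\|$. Both have second moment $O(N)$. By the Gaussian Poincaré inequality, $\Lambda$ is within $O(\sqrt N)$, in $L^1$, of $\bar\Lambda=\mathbb E[\Lambda\mid\mathbf Z,\mathbf Y]$.

The function $\bar\Lambda$ is invariant under permutations of the rows. Take an independent copy $(\mathbf Z',\mathbf Y')$. Empirical measures converge in quadratic transport distance, so its rows can be permuted to make
$$\mathbb E|\mathbf Z-\mathbf Z'|^2+\mathbb E\#\{i:Y_i\ne Y_i'\}=o(N).$$
Then $\|P-P'\|\to0$ in probability as well. Form $\Lambda'$ from the copy, using the same $G$ and $G'$. Jensen's inequality under $\langle\cdot\rangle$ gives
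$$\Lambda-\Lambda'\le C\big(\#\{i:Y_i\ne Y'_i\}+\|G'\|^2\|P-P'\|+|\hat Z|\,|\mathbf Z-\mathbf Z'|\big).$$
The right side has mean $o(N)$. So $\mathbb E(\bar\Lambda-\bar\Lambda')_+=o(N)$ for two independent copies of $\bar\Lambda$, which proves the claim.

### Step 2: An equation for the limit

Suppose $x>0$, $t\succ0$, and $F(x,\cdot)$ is differentiable at $t$. Put $Q=2\nabla F(x,t)$. We show that $\partial_xF(x,t)$ exists and
$$\partial_xF(x,t)=R(\theta Q). \tag{8}$$
Let $r/N\to x$. By convexity, $\mathbb E\hat Q\to Q$.

*The matrix $\hat Q$ concentrates.* For $\Gamma\succeq0$ and $h>0$, add an independent observation of $\mathbf Z$ at precision $h\Gamma$. Given the old data, the expected increase in $\Lambda$ is the relative entropy of the new observation's law to $\gamma$. This is at least half the squared norm of its mean, which is $Nh\operatorname{tr}(\Gamma\hat Q)/2$. By Step 1,
$$\operatorname{tr}(\Gamma\hat Q)\le 2\{F(x,t+h\Gamma)-F(x,t)\}/h+o_{L^1}(1).$$
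As $h\to0$, the bound tends to $\operatorname{tr}(\Gamma Q)$, which is also the limit of the mean. Therefore $\hat Q\to Q$ in $L^1$.

*The posterior has no direction of large variance.* Let $\mu$ be the top eigenvalue of the $Nk\times Nk$ posterior covariance. An extra observation at precision $hI$ reduces the variance in that direction to at most $1/h$ in expectation. Thus $\mathbb E\mu-1/h$ is at most the expected decrease in total posterior variance, which is $N$ times the increase in $\operatorname{tr}\mathbb E\hat Q$. By convexity,
$$\limsup_N\ \mathbb E\mu/N\le2\{F(x,t+2hI)-F(x,t+hI)\}/h-\operatorname{tr}Q.$$
Letting $h\to0$ gives $\mathbb E\mu=o(N)$.

*The increment converges.* Let $z^1,z^2$ be independent posterior draws. Each has marginal law $\gamma$, so $z^{1\top}z^1/N\to I$ in probability. The two preceding paragraphs and Chebyshev's inequality give $z^{1\top}z^2/N\to Q$ and $z^{1\top}\hat Z/N\to Q$ in probability. For an independent $a\sim\gamma$, it follows that
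$$\big(U(z^1)^\top a,\ U(z^2)^\top a,\ \hat Z^\top a/\sqrt N\big)\Rightarrow\big(w+(I-Q)^{1/2}G_1,\ w+(I-Q)^{1/2}G_2,\ w\big),$$
where $w=Q^{1/2}G_0$ and $G_0,G_1,G_2$ are independent $N(0,I)$.

Put $\ell_Q(w)=\mathbb E\,\ell(w+(I-Q)^{1/2}G_1)$. Since $\ell$ is bounded and continuous, expanding the square shows that
$$\langle\ell(U(z)^\top a)\rangle-\ell_Q(\hat Z^\top a/\sqrt N)\to0\quad\text{in }L^2.$$
Hence $J_r=\mathbb E[\langle\ell\rangle\log\langle\ell\rangle]\to\mathbb E[\ell_Q(w)\log\ell_Q(w)]$. Now $\ell_Q(Q^{1/2}\cdot)$ is the density of $N(0,I-\theta Q)$ relative to $\gamma$, so this limit is $R(\theta Q)$.

The convergence holds for every sequence $r/N\to x$. Thus $J_r$ is uniformly close to $R(\theta Q)$ when $N$ is large and $r/N$ is near $x$. Summing the increments proves (8).

### Step 3: Solving the equation

We prove
$$\sup_{s\succeq0}\{\varphi(s)-\rho\psi(s/(\theta\rho))\}\ \le\ F(\rho,0)\ \le\ M. \tag{9}$$

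*Lower bound.* Fix $s\succeq0$. By the theorems of Rademacher and Fubini, for almost every $t\succ0$, $F$ is differentiable at almost every point of the segment $\lambda\mapsto((1-\lambda)\rho,\ t+\lambda s)$, $0\le\lambda\le1$. By (7) and (8), its derivative along the segment is
$$\tfrac12\operatorname{tr}(sQ)-\rho R(\theta Q)\le\rho\psi(s/(\theta\rho)).$$
Integrate, use $F(0,\cdot)=\varphi$, and let $t\to0$.

*Upper bound.* For $0\le x<\rho$, put $\lambda=x/\rho$, $\tau=t/(1-\lambda)$ and
$$W(x,t)=\lambda M+(1-\lambda)\varphi(\tau),\qquad Q'=2\nabla W=2\nabla\varphi(\tau).$$
By (7) and the tangent inequality for $\varphi$ at $\tau$,
$$\rho R(\theta Q')\le\sup_{s\succeq0}\{\tfrac12\operatorname{tr}(sQ')-\rho\psi(s/\rho)\}\le M-\varphi(\tau)+\tfrac12\operatorname{tr}(\tau Q')=\rho\,\partial_xW. \tag{10}$$
Also $W\ge\varphi(t)$ and $F\le\varphi(t)+\rho R(\theta I)$, so $F-W$ is bounded above. For $x_1<\rho$ and $\eta,\eta'>0$, the function
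$$F-W-\eta x+\eta'(\log\det t-\operatorname{tr}t)$$
therefore attains its maximum on $[0,x_1]\times\{t\succ0\}$.

Suppose it does so at a point with $x>0$. There the convex function $F(x,\cdot)$ is touched from above by a differentiable function. It is therefore differentiable, with
$$Q=Q'-2\eta'(t^{-1}-I)\preceq Q'+2\eta'I.$$
Maximality in $x$, together with (8) and (10), gives $R(\theta Q)\ge R(\theta Q')+\eta$. This is impossible when $\eta'$ is small in terms of $\eta$, $\theta$ and $k$.

So the maximum is at $x=0$, where $F=W$. Letting $\eta'\to0$ and then $\eta\to0$ yields $F\le W$. Letting $t\to0$ and then $x\to\rho$ completes the proof of (9).

### Step 4: Removing the noise

Let $r=N-d$, and let $A_1$ be the matrix $A$ with $\theta=1$. Realize $\mathcal E_N$ as the orthogonal complement of its columns. Write $A_1=V\Omega^{1/2}$ with $\Omega=A_1^\top A_1$. The matrix $\Omega$ is Wishart with $N-k$ degrees of freedom and is independent of $(V,\mathbf Y)$. In particular, $\mathbb E\Omega^{-1}=I/(d-k-1)$.

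The log-likelihood ratio of $(\mathbf Y,A_1)$ against $\mathbb P_{\mathbf Y}\otimes\gamma$ is $\Lambda_1=\imath+\omega$, where
$$\imath=\imath(\mathcal E_N;\mathbf Y)=\log\int\prod_i\frac{p(Y_i\mid z_i)}{p(Y_i)}\,\nu_{\mathcal E_N,k}(dz),\qquad\omega=\text{const}-\tfrac k2\log\det\Omega.$$
Both terms are continuously differentiable in $A_1$ off the rank-deficient matrices. These have codimension $d+1$, so they do not affect the Fisher information. We have $\mathbb E|\nabla\omega|^2=k^2\,\mathbb E\operatorname{tr}\Omega^{-1}=O(1)$.

Since $\imath$ depends only on the span of $A_1$, we have $\nabla\imath(A_1)=\nabla\imath(V)\Omega^{-1/2}$. Moving $V$ in a direction $\Delta$ changes its span, to first order, by the rotation with generator
$$K=(I-VV^\top)\Delta V^\top-V\Delta^\top(I-VV^\top),\qquad\|K\|\le2|\Delta|.$$
The law $\nu_{\mathcal E,k}$ rotates with $\mathcal E$, and $\nabla_z\log p(y\mid z)$ is bounded. Hence $|\nabla\imath(V)|\le C\sqrt N\,\mathbb E[|\mathbf Z|\mid\mathcal E_N,\mathbf Y]$, and
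$$\mathbb E|\nabla\imath(A_1)|^2\le C^2N^2k/(d-k-1)=O(N).$$

Jointly with $\mathbf Y$, the matrix $A$ is distributed as $\sqrt\theta A_1$ plus independent Gaussian noise of variance $1-\theta$. Applying (F2) given $\mathbf Y$, and then (F3), we get
$$\mathbb E|\Lambda_1-\Lambda(r,0)|\le C(1-\theta)N+2,$$
with $C$ independent of $\theta$. The same facts, applied to the marginal law of $A_1$ with $\theta=0$, give $\mathbb E|\omega|=O(1)$.

Combine these bounds with Step 1 and with (9), which holds for every subsequential limit. The left side of (9) tends to $M$ as $\theta\to1$. Therefore $\imath/N\to M$ in $L^1$. ∎

## C Proof of Proposition 1

*First-order condition.* Let $s=\rho u$ maximize $\Phi_\kappa$. Then $\Gamma=\nabla\psi(u)-\nabla\varphi(s)$ satisfies $\Gamma\succeq0$ and $\Gamma s=0$. On $\ker s$ the matrix $\nabla\psi(u)$ vanishes, so the quadratic form of $\Gamma$ is nonpositive there. Hence $\Gamma=0$, and
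$$Q(s):=2\nabla\varphi(s)=u(I+u)^{-1}.$$

*There is a greatest $Q(s)$.* Put $\Psi(t)=\max_s\{\varphi(t+s)-\rho\psi(s/\rho)\}$. Theorem 3 for the response $(Y,S_t)$ gives $N^{-1}\mathcal I(\mathcal E_N;\mathbf Y,\mathbf S_t)\to\Psi(t)-\varphi(t)$. By the chain rule,
$$\Psi(t)-\Psi(0)=\tfrac12\operatorname{tr}t-\lim_NN^{-1}\mathcal I(\mathbf Z;\mathbf S_t\mid\mathcal E_N,\mathbf Y).$$
Information from conditionally independent observations is subadditive. So $\Psi-\Psi(0)$ is superadditive on $t\succeq0$, and so is its directional derivative at $0$.

By Danskin's theorem, this derivative in direction $\Gamma\succeq0$ is $\frac12\max_s\operatorname{tr}(\Gamma Q(s))$, with $s$ ranging over the maximizers of $\Phi_\kappa$. It is also subadditive, hence additive. Let $s^\circ$ attain it for $\Gamma=I$. Writing $I=\Gamma+(I-\Gamma)$ shows that $s^\circ$ attains it for every $0\preceq\Gamma\preceq I$. Thus $Q(s)\preceq Q(s^\circ)$ for every maximizer $s$.

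*Uniqueness.* The function $\rho\mapsto\max_u\{\varphi(\rho u)-\rho\psi(u)\}$ is convex, so it is differentiable outside a countable set. At a point of differentiability, its derivative equals $\frac12\operatorname{tr}(uQ(s))-\psi(u)=R(Q(s))$ for every maximizer $s=\rho u$. Since $R$ is strictly increasing, $Q(s)=Q(s^\circ)$, and so $s=s^\circ$. ∎

## D The Predictive Density

Write $p_*=p_{t_\kappa}(\cdot\mid S_{t_\kappa})$, a random element of $L^1(\mathbb R)$. For $m<N$, let $q_{N,m}$ be the conditional density of $Y_N$ given $\mathcal E_N$ and $Y^m=(Y_1,\dots,Y_m)$. Note that $\mathcal E_N$ determines the column space of every subset of the rows.

**Lemma 2.** *Under Assumptions 1–3, let $d/m\to\kappa$ and $N/m\to1$.*

*(a) $q_{N,m}$ converges in law to $p_*$ in $L^1(\mathbb R)$.*

*Now put $q=q_{m+1,m}$ and $\mathcal T=(Y_i,X_i)_{i\le m}$.*

*(b) If $h$ is a uniformly bounded function of $y$ determined by $(\mathcal E_{m+1},Y^m)$, then $\mathbb E[h(Y_{m+1})-\int hq\mid\mathcal T]\to0$ in probability.*

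*(c) The conditional law of $q$ given $\mathcal T$ converges weakly, in probability, to the law of $p_*$.*

*Proof.* (a) Take a measurable $v:\mathbb R\to[-\frac12,\frac12]$, and draw $Y'\in\{\pm1\}$ from $Y$ with conditional mean $v(Y)$. Put $\iota=\mathcal I(Y';S_{t_\kappa})$.

Suppose a limiting fraction $\pi_1$ of the rows reveal $Y$, a fraction $\pi_2$ reveal $Y'$, and the rest reveal nothing. Then Theorem 3 holds with $\mathcal I(Y;S_t)$ replaced by $\pi_1\mathcal I(Y;S_t)+\pi_2\mathcal I(Y';S_t)$. Indeed, for i.i.d. row types this is Theorem 3 itself. The random counts are within $o(N)$ of the prescribed ones in mean. By (F3), changing $j$ types changes the information density by at most $2j\,\mathcal I(Z;Y)+4$ in $L^1$.

Let $j=\lceil\eta m\rceil$. Let $\Delta$ be the gain in information density from revealing $j$ values of $Y'$ on unlabeled rows, in either of these settings:

1. there are $m+j+o(m)$ rows, and $m$ of them reveal $Y$;
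2. there are $N$ rows, and $m-j$ of them reveal $Y$.

In each setting, $\Delta/j$ converges in $L^1$. Its limit lies between the values of $\mathcal I(Y';S_t)$ at maximizers of the two variational problems involved. By Assumption 3 and coercivity, these maximizers tend to $t_\kappa$ as $\eta\to0$. Therefore
$$\Delta/j\to\iota_\eta\ \text{ in }L^1,\qquad\text{where }\iota_\eta\to\iota\text{ as }\eta\to0. \tag{11}$$

The responses are independent. By the chain rule, $\mathbb E\Delta$ is thus a sum of $j$ terms, each the information between one $Y'_i$ and everything revealed before it, including the column space. By exchangeability and data processing, each term is at least $\mathcal I(Y'_N;\mathcal E_N,Y^m)$ in setting 1 with $N+j$ rows. Each term is at most this quantity in setting 2. Hence $\mathcal I(Y'_N;\mathcal E_N,Y^m)\to\iota$.

Define
$$\chi(x)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
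The information just computed equals $\mathbb E\chi(\int vq_{N,m})-\chi(\mathbb Ev(Y))$. So $\mathbb E\chi(\int vq_{N,m})\to\mathbb E\chi(\int vp_*)$.

Replace $v$ by $\lambda v$, $0\le\lambda\le1$. The resulting power series in $\lambda$ have bounded coefficients and converge pointwise, so all even moments of $\int vq_{N,m}$ converge. For $v\ge0$ this gives convergence in law. Affine changes extend it to all bounded $v$, and the Cramér–Wold device gives joint convergence for finitely many $v$.

Finally, let $\Pi$ average a density over the cells of a fine partition of a long interval, and set it to zero outside. Both $q_{N,m}$ and $p_*$ are conditional expectations of $p(\cdot\mid Z)$. Each therefore differs from its image under $\Pi$ by at most $\mathbb E\|p(\cdot\mid Z)-\Pi p(\cdot\mid Z)\|_1$ in mean. This can be made arbitrarily small, which proves (a).

(b) Let $h',q'$ be the versions of $h,q$ built from row $m+2$ in place of row $m+1$. The second moment of the quantity in (b) is
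$$\mathbb E\Big[\Big(h(Y_{m+1})-\int hq\Big)\Big(h'(Y_{m+2})-\int h'q'\Big)\Big].$$
Conditioning on $(\mathcal E_{m+2},Y^{m+1})$ bounds it by $C\,\mathbb E\|q_{m+2,m+1}-q'\|_1$. Now $q'$ is a conditional expectation of $q_{m+2,m+1}$, and by (a) their cell probabilities have the same limiting second moments. The differences of these probabilities thus tend to zero in $L^2$. Approximation by $\Pi$ finishes the proof.

(c) Use setting 1 with $m+j$ rows. For $m<i\le m+j$, let $q_i$ be the version of $q$ built from row $i$, and put
$$\xi_i=\log\Big(1+Y_i'\int vq_i\Big)-\log\big(1+Y_i'\,\mathbb Ev(Y)\big).$$
Here $\Delta$ is the log ratio of the conditional and marginal probabilities of the $j$ signs. Summing over the signs gives $\mathbb E\exp(\sum_i\xi_i-\Delta)=1$, so $\sum_i\xi_i\le\Delta+O_P(1)$.

Given $\mathcal T$, the $\xi_i$ are bounded and i.i.d. Using (11) and letting $\eta\to0$, we get $\mathbb E[\xi_{m+1}\mid\mathcal T]\le\iota+o_P(1)$. The left side is bounded, and its mean tends to $\iota$ by (a). So it converges to $\iota$ in probability.

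By (b), this says that $\mathbb E[\chi(\int vq)\mid\mathcal T]\to\mathbb E\chi(\int vp_*)$ in probability. The last two paragraphs of (a) need only countably many $v$ and $\lambda$. Repeating them along almost surely convergent subsequences proves (c). ∎

## E Proof of Theorem 2

Put $T(\lambda)=\mathbb E\int(p_*-\lambda)_+$ and $\lambda_*=\sup\{\lambda:\mathbb P(p_*(Y)\ge\lambda)>1-\alpha\}\in(0,\infty)$. The Neyman–Pearson lemma gives
$$V_\alpha(t_\kappa)=\{1-\alpha-T(\lambda_*)\}/\lambda_*. \tag{12}$$

### E.1 The lower bound

**A prior for the indices.** Let $n<N\le2n$. Write an $N\times d$ standard Gaussian matrix as $X_0=O\Theta$, its QR decomposition. By Bartlett's decomposition, $O$ is independent of the upper triangular matrix $\Theta$. The entries of $\Theta$ are independent, with $\Theta_{jj}^2\sim\chi^2_{N-j+1}$ and $\Theta_{jl}\sim N(0,1)$ for $l>j$. Define
$$\tau_j=\frac{N(d-j)}{d(N-j)},\qquad s_j=\tau_{j-1}-\tau_j.$$
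Then $\tau_0=1$, $\tau_d=0$, $0<s_j\le C/d$, and
$$(N-j+1)s_j+\tau_j=N/d. \tag{13}$$
Let $\beta$ be an independent $d\times k$ matrix with independent rows $\beta_j\sim N(0,s_jI)$. Set $\bar\beta=\beta(\beta^\top\beta)^{-1/2}$ and $\mathbf Z=X_0\bar\beta$. We claim that
$$\mathcal I(\mathbf Y;O\mid\mathcal E_N)=o(n),\quad\text{uniformly in }n<N\le2n. \tag{14}$$

Row $j$ of $\Theta\beta$ can be written as $\Theta_{jj}\beta_j+\Omega_j^{1/2}\xi_j$. Here $\Omega_j=\sum_{l>j}\beta_l\beta_l^\top$, and the $\xi_j$ are i.i.d. $N(0,I)$, independent of $\beta$ and $O$. Let $\Xi$ be the matrix with rows
$$\sqrt{N-j+1}\,\beta_j+\sqrt{\tau_j}\,\xi_j.$$
By (13), the entries of $\Xi$ are i.i.d. $N(0,N/d)$.

We have $\mathbb E(\Theta_{jj}-\sqrt{N-j+1})^2\le2$ and $\mathbb E|\Omega_j-\tau_jI|^2\le C/d$. Also $\|\Omega_j^{1/2}-\sqrt{\tau_j}I\|^2\le\|\Omega_j-\tau_jI\|$. Hence $\mathbb E|\Theta\beta-\Xi|^2=O(\sqrt d)$. Since $\beta^\top\beta\to I$ in probability,
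$$|\mathbf Z-O\Xi|=o_P(\sqrt n).$$

By Lemma 1, it suffices to prove (14) for a smooth response. Generate $\mathbf Y''$ from the rows of $O\Xi$, with the same conditional law. It can be coupled to differ from $\mathbf Y$ in $o(n)$ rows on average. By Fano's inequality, replacing $\mathbf Y$ by $\mathbf Y''$ changes its entropy given $O$, and given $\mathcal E_N$, by $o(n)$. But the law of $O\Xi$ given $O$ depends only on $\mathcal E_N$, so $\mathcal I(\mathbf Y'';O\mid\mathcal E_N)=0$. This proves (14).

Choose $N$ with $N/n\to1$ so slowly that the left side of (14) is $o(N-n)$. By the chain rule, some $m\in[n,N-1]$ satisfies
$$\mathcal I(Y_{m+1};O\mid\mathcal E_N,Y^m)\to0. \tag{15}$$

**A prior for the covariance.** The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. It therefore satisfies Reiter's condition (Bondar and Milnes, 1981): for every compact subset and every $\eta>0$, some probability measure on the group is within $\eta$, in total variation, of all its left translates by that subset.

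Take a compact subset that contains $\Theta$ with probability at least $1-1/n$, and take $\eta=1/n$. Draw $A$ independently from the resulting measure. Put
$$\mathbf X=X_0A,\qquad\Sigma=A^\top A,\qquad B=A^{-1}\bar\beta.$$
Given $(A,\beta)$, the rows follow model (2). Moreover $\mathbf X=O(\Theta A)$. Up to total variation $2/n$, the factor $\Theta A$ is independent of $(O,\mathbf Y)$.

**Conclusion.** For data $\mathcal D$, let $q_{\mathcal D}$ be the conditional density of $Y_{m+1}$, and put $T_{\mathcal D}=\mathbb E\int(q_{\mathcal D}-\lambda_*)_+$. This is the maximum of $\mathbb P(Y_{m+1}\in C)-\lambda_*\mathbb E|C|$ over sets based on $\mathcal D$. It is attained by a set of length at most $1/\lambda_*$. Therefore
$$T_{(\mathbf X,Y^m)}\le T_{(O,Y^m)}+o(1)\le T_{(\mathcal E_N,Y^m)}+o(1)=T(\lambda_*)+o(1).$$
The three steps use the total variation bound, then (15) with Pinsker's inequality, and then Lemma 2(a).

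Train $C_n$ on the first $n$ rows and apply it to row $m+1$. Averaging over the prior gives
$$1-\alpha-o(1)-\lambda_*\sup_{\Sigma,B}\mathbb E|C_n|\le T(\lambda_*).$$
With (12), this proves part (b).

### E.2 The upper bound

Algorithm 1 uses only column spaces and responses, so its expected length does not depend on $(\Sigma,B)$. By Theorem 1 and part (b), it remains to bound the upper limit of that length.

**The mixture learns the predictive density.** The finite quantity in (5) is the relative entropy of the law of $(Z,Y)$ to $\gamma\otimes c$. It is the limit of the corresponding relative entropies over refining finite product partitions. Consequently,
$$\inf_{j:\,k_j=k}\mathbb E\log\{p(Y\mid Z)/p^{(j)}(Y\mid Z)\}=0.$$
Compare the true law of $(\mathcal E_n,Y^n)$ with its law under the mixture of the listed models having $k_j\le d$. By data processing, their relative entropy is at most
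$$\inf_{j:\,k_j=k}\Big[j\log2+n\,\mathbb E\log\frac{p(Y\mid Z)}{p^{(j)}(Y\mid Z)}\Big]=o(n).$$
For $m\ge d$, (4) is the mixture's conditional density of $Y_{m+1}$ given $(\mathcal E_{m+1},Y^m)$. The chain rule therefore gives
$$\sum_{d\le m<n}\mathbb E\,\mathrm{KL}(q_{m+1,m}\,\|\,\hat p_m)=o(n).$$
By Pinsker's inequality, there are $m\le n-2n_0$ with $m/n\to1$ and
$$\mathbb E\|\hat p_m-q_{m+1,m}\|_1\to0. \tag{16}$$

**A good candidate exists.** Put $u_l=p_*+c/l$, and let $a_l$ be the largest atom of the law of $u_l(Y)$. For different $l$, events of the form $\{u_l(Y)=\text{const}\}$ meet only where $c(Y)$ takes one value. This has probability zero, so $\sum_la_l\le1$ and $a_l\to0$.

Let $\lambda_l=\sup\{\lambda:\mathbb P(u_l(Y)\ge\lambda)>1-\alpha\}$, which lies in $[\lambda_*,\lambda_*+1/l]$. For $\lambda$ slightly below $\lambda_l$, the set $\{u_l\ge\lambda\}$ has coverage in $(1-\alpha,\ 1-\alpha+a_l+1/l]$. Its coverage minus $\lambda$ times its expected length is at least $T(\lambda)-1/l$.

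Fix $\eta>0$. By (12), for a large fixed $l$ there is thus an interval of levels $\lambda$ at which the coverage exceeds $1-\alpha$ and the expected length is below $V_\alpha(t_\kappa)+\eta$.

For a density $u$, consider the length of $\{u+c/l\ge\lambda\}$ and its mass under $u$. Both functionals are bounded. For all but countably many $\lambda>0$, both are almost surely $L^1$-continuous at $p_*$. Choose two such levels in the interval just found. For large $n$, a grid level lies between them.

Now apply (16) and Lemma 2(b),(c). With probability tending to one, some candidate has, given the training fold, expected length at most $V_\alpha(t_\kappa)+\eta$ and coverage exceeding $1-\alpha$ by a fixed positive amount.

There is also a bounded fallback. Choose $\lambda_0>0$ with $\mathbb P(c(Y)\ge\lambda_0)>1-\alpha$. The score $s_{0,1}$, at a grid level in $[\lambda_0/2,\lambda_0]$, has at least this coverage and has length at most $4/\lambda_0$.

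**Selection and calibration.** There are at most $(n+1)L^3$ candidates, each of length at most $2L$. By Hoeffding's inequality, their coverages and average lengths on the selection fold are all within $1/L$ of their values given the training fold. The exceptional probability is smaller than every power of $1/n$.

Outside this exception, and for large $n$, the selected candidate has true coverage at least $1-\alpha+1/L$. By Hoeffding's inequality again, it contains at least $\lceil(1-\alpha)(n_0+1)\rceil$ calibration points, apart from a similarly small event. It then contains $\hat C$. Off the exceptional events, the expected length of $\hat C$ given the data is therefore at most
$$\min\{4/\lambda_0,\ V_\alpha(t_\kappa)+\eta+o_P(1)\}+2/L.$$

To handle the exceptional events, let $\zeta$ be the $\lceil(1-\alpha)(n_0+1)\rceil$th smallest $|Y_i|$ in the calibration fold. Always $\hat\lambda\ge c(\zeta)/L$, so $|\hat C|\le2\pi L(1+\zeta^2)$. For large $n$, at least $j=\lceil4/a\rceil$ calibration responses satisfy $|Y_i|\ge\zeta$. Hence $\mathbb E\zeta^{aj}\le(n_0\mathbb E|Y|^a)^j$, and $\mathbb E|\hat C|^2$ grows at most polynomially. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$.

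Bounded convergence gives $\limsup\mathbb E|\hat C|\le V_\alpha(t_\kappa)+\eta$. As $\eta$ is arbitrary, part (a) follows. ∎

## F Proof of Corollary 1

The length $\mathcal L$ is continuous on $v>0$. It is also strictly increasing. Indeed, adding Gaussian noise averages the mass of a set over its translates, and distant translates of a set of finite length have small mass.

Let $J(v)$ be the Fisher information of $\epsilon+\sqrt vG$, and put $j(v)=vJ(v)\in(0,1)$. By de Bruijn's identity, $H'=J/2$. The function (6) tends to infinity as $v\to0$ and has positive derivative at $b^2$. So every minimizer is stationary, which means
$$\kappa=K(v):=\Big\{1+\Big(\frac1{j(v)}-1\Big)\Big(1-\frac v{b^2}\Big)\Big\}^{-1}.$$

(a) For log-concave $f$, the density $f_v$ of $\epsilon+\sqrt vG$ satisfies $0\le h\le1/v$, where $h=-(\log f_v)''$. Under $f_v$, we have $J=\mathbb Eh$ and $J'=-\mathbb Eh^2$. Thus $j'=\mathbb E[h-vh^2]\ge0$, and $K$ is strictly increasing. The minimizer is therefore unique and continuous in $\kappa$.

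(b) Here
$$j(v)=\frac v{1+v}\,J_1\Big(\frac D{\sqrt{1+v}}\Big),\qquad J_1(\mu)=1-\mu^2e^{-\mu^2/2}\,\mathbb E\operatorname{sech}(\mu G).$$
As $D\to\infty$, $K(D)\to1$ while $K(D^2)\to J_1(1)<1$. So $K$ is not increasing when $D$ is large.

The function $K$ is continuous, takes values in $(0,1)$ on $(0,b^2)$, and tends to $0$ and $1$ at the two ends. If the minimizer were unique for every $\kappa$, it would be continuous in $\kappa$, with $K(v_\kappa)=\kappa$. It would then be an increasing bijection onto $(0,b^2)$, forcing $K$ to be increasing. Hence some $\kappa_0$ has two minimizers $v_1<v_2$.

Now $-\partial_\kappa\Phi_\kappa(t)=R(t/(1-\kappa+t))$ is strictly increasing in $t$, so minimizers of (6) are nondecreasing in $\kappa$. The optimal length is thus at most $\mathcal L(v_1)$ below $\kappa_0$, and at least $\mathcal L(v_2)>\mathcal L(v_1)$ above it.

(c) The entropy $H(v)$ exceeds $\frac12\log(2\pi e(1+v))$ by an amount in $[0,\log2]$. This amount tends to $\log2$ locally uniformly as $D\to\infty$. The last term of (6) is bounded, and it tends to zero locally uniformly. So all minimizers converge to the minimizer of $\log(1+v)-\kappa\log v$, which is $\kappa/(1-\kappa)$.

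Near that point, $K'(v)\to(1+v)^{-2}>0$ uniformly, so the minimizer is unique for large $D$. In the limit, the highest density set consists of two intervals, each of length $2z_{\alpha/2}\sqrt{1+v}$. This gives $4z_{\alpha/2}/\sqrt{1-\kappa}$.

For least squares on a fraction $\pi_0\in(\kappa,1]$ of the data, the estimation error at a new covariate is, given the data, Gaussian with some variance $\hat\tau^2$. By rotation invariance of the design, the law of $\hat\tau$ depends on the training errors only through their norm. The formula for Gaussian errors therefore gives
$$\hat\tau^2\to(1+D^2)\frac{\kappa}{\pi_0-\kappa}\ge\frac{D^2\kappa}{1-\kappa}$$
in probability. Given the data, the coverage of $x^\top\hat\beta+C$ is at most $\min\{1,\ |C|/(\sqrt{2\pi}\,\hat\tau)\}$. Taking expectations proves the stated bound. ∎
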